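# Constraint-Driven Clustering in the Plane: A Direct Reduction from Vertex Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The *sig-CDC* problem asks for a partition of a point set into clusters of at least $Sig$ points each, with a bound on the total squared distance from the points to their cluster medoids. Ge, Ester, Jin and Davidson showed it to be NP-complete, using planar exact cover, a rectilinear graph layout and $Sig=3$. We give a simpler proof that needs neither a planar source problem nor a layout. It starts from Vertex Cover in an arbitrary graph and writes down the points by three formulas. The same construction works for every fixed $Sig\ge 3$, and it produces distinct points in the plane with polynomially bounded integer coordinates.

**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Geometrical problems and computations

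**General Terms:** Theory

**Keywords:** Size constraints, Medoids, NP-completeness

## 1. INTRODUCTION

In many applications a cluster is useful only if it is large enough. A published group of records must hide its members, and a group of sensors must justify its master node. The Constraint-Driven Clustering model of Ge *et al.* [3] imposes such requirements directly and leaves the number of clusters free. Their main complexity result [3, Theorem 3.1] is that the model is NP-complete when clusters are disjoint, are represented by medoids, and must contain at least $Sig\ge3$ points.

Their instances lie in the plane, and most of the effort goes into putting them there. One needs a problem that stays hard on planar graphs, an algorithm that draws these graphs, and an adjustment of the drawing that makes room for triangles while keeping all segment lengths exact.

We observe that these steps can be dropped, because one cluster already lets two signals cross. Take $Sig$ nearby points on a horizontal line. Their cluster can accept a distant point at the lowest cost from the left or from the right, but not from both sides, since its medoid can sit at only one end. It can then give a point away upward or downward, but not both ways, since it has only one to spare. The two choices are independent. An arbitrary graph can therefore be laid out like its incidence matrix, with a row for each vertex and a column for each edge.

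This paper makes two contributions:

(1) We prove the theorem in the plane by an explicit reduction. The only imported fact is the NP-completeness of Vertex Cover.

(2) We treat every fixed $Sig\ge3$ by the same argument. The reduction written out in [3] sets $Sig=3$.

Section 2 discusses earlier proofs, Section 3 gives ours, and Section 4 concludes.

## 2. RELATED WORK

**Medoid Representatives.** The closest work is [3], which reduces from Planar X3C [1]. For $Sig=3$ there is a second route. A cluster $C$ of at least three integer points costs at least $|C|-1\ge 2|C|/3$, and it costs $2|C|/3$ exactly when it is a three-vertex path of the grid. Partitioning a grid graph into such paths is NP-hard by van Bevern *et al.* [10]. The work then lies in their theorem, which again combines a hard problem on planar graphs with a grid embedding. Moreover, unit-distance stars in the grid have at most five points, so this route does not reach general $Sig$.

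**Mean Representatives.** With means in place of medoids, the problem is known as microaggregation. Oganian and Domingo-Ferrer [7] proved it NP-hard in the plane for minimum cluster size 3. Thaeter and Reischuk [9] handled all larger sizes by adapting a reduction from Planar 3-SAT to $k$-means (see [5]).

**Geometric Location Problems.** Chains of points that transmit a binary choice are a standard device [5, 6, 8], and our rows and columns are such chains. Papadimitriou [8] and Megiddo and Supowit [6] proved location problems hard in the plane starting from non-planar problems. Feder and Greene [2] used Vertex Cover on planar graphs to prove clustering hard. Our lower bound assigns a price to each point, which is the usual weak duality argument for facility location. The ingredient we have not seen elsewhere is the crossing described in the introduction.

## 3. PROBLEM DEFINITION AND COMPLEXITY ANALYSIS

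### 3.1 The sig-CDC Problem

The *cost* of a finite nonempty set $C\subset\mathbb{Q}^d$ is
$$\min_{c\in C}\ \sum_{p\in C}\|p-c\|^2,$$
and its *medoid* is a point $c\in C$ attaining the minimum, with ties broken arbitrarily.

**DEFINITION 1 (*sig-CDC* [3]).** *The input is a finite set $P\subset\mathbb{Q}^d$, an integer $Sig$ and a rational threshold $W$. The question is whether $P$ has a partition into clusters of at least $Sig$ points each whose costs sum to at most $W$.*

### 3.2 Complexity Analysis

We reduce from the following NP-complete problem.

**DEFINITION 2 (VERTEX COVER [4]).** *The input is a graph $G$ on the vertices $1,\dots,n$ and an integer $0\le b\le n$. The question is whether some set of at most $b$ vertices meets every edge.*

**THEOREM 3.1.** *For every fixed $Sig\ge3$ and $d\ge2$, sig-CDC is NP-complete, even for integer coordinates bounded by a polynomial in $|P|$.*

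**PROOF.** The cost of a given partition can be computed in polynomial time, so the problem is in NP. For hardness it suffices to take $d=2$. Write $k=Sig$, and let the edges of $G$ be $\{u_j,v_j\}$, with $u_j<v_j$, for $1\le j\le m$.

**Construction.** The set $P$ consists of three kinds of *sites*, listed below. Its size $N$ depends only on $G$ and $k$. Put
$$h=3kN,\qquad L=(n+1)h^2,\qquad T=2L+2k-2.$$

1. For $1\le i\le n$ and $0\le j\le m+1$, the *hub* $H_{i,j}$ consists of the $k$ points
$$(jT+2a,\ 2iL+\delta),\qquad 0\le a\le k-1.$$
The *offset* $\delta$ is $h$ in the hubs $H_{i,0}$, is $-a$ in the hubs $H_{u_j,j}$, is $+a$ in the hubs $H_{v_j,j}$, and is $0$ in all other hubs. The points with $a=0$ and $a=k-1$ are the *left end* and the *right end* of the hub.

2. For $1\le i\le n$ and $1\le j\le m+1$, the *token* $t_{i,j}$ is the single point
$$(jT-L,\ 2iL).$$

3. For $1\le j\le m$ and $u_j\le i<v_j$, the *sink* $S_{i,j}$ consists of the $k-1$ points
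$$(jT+2a+1,\ (2i+1)L),\qquad 0\le a\le k-2.$$

Let $B$ be the number of tokens plus the number of sinks, and set
$$W=BL^2+bh^2+5k^2N.$$
All these numbers are polynomial in $N$, and the construction takes polynomial time.

```
        column 0        column 1        column 2
                             o
         o o o             o
row 3              *     o         *     o o o

                          s s
         o o o
row 2              *     o o o     *     o o o

                          s s
         o o o
row 1              *     o         *     o o o
                           o
                             o
```

*Figure 1: Hubs (o), tokens (∗) and sinks (s) for $k=3$, three vertices and the single edge $\{1,3\}$. Not to scale.*

**Distances.** We say that the token $t_{i,j}$ is *linked* to the right end of $H_{i,j-1}$ and to the left end of $H_{i,j}$. The points of the sink $S_{i,j}$ are *linked* to the points of offset $0$ in $H_{i,j}$ and $H_{i+1,j}$. Points in different sites satisfy the following bounds.

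| Pair of points | Squared distance is at least |
|---|---|
| hub–hub, or a linked pair | $L^2$ |
| hub–token or hub–sink, not linked | $(L+1)^2$ |
| token–sink | $(L+1)^2+L^2$ |
| token–token or sink–sink | $4L^2$ |

To check them, note that the hubs of column $j$ span the strip $jT\le x\le jT+2k-2$, and its sinks lie strictly inside that strip. Consecutive strips are $2L$ apart, with the tokens midway between them. Vertically, the rows are $2L$ apart, with the sinks midway between them. Every offset has absolute value at most $h\le L/2$, and a nonzero offset moves a point away from all sinks of its column.

In the other direction, two points of one site have squared distance at most $5k^2$. A linked pair has squared distance at most $L^2+5k^2$, except that $t_{i,1}$ and the right end of $H_{i,0}$ have squared distance exactly $L^2+h^2$.

**From a cover to a clustering.** Let $X$ be a vertex cover with $|X|\le b$. Start with one cluster for each hub and each sink. Add the token $t_{i,j}$ to $H_{i,j-1}$ if $i\in X$, and to $H_{i,j}$ otherwise. In a hub that receives a token, choose the end linked to that token as the center. In the other hubs and in the sinks, choose any point as the center.

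Each hub in columns $1,\dots,m$ has received a token and can spare one point. If $u_j\in X$, let each sink of column $j$ take a point from the hub just below it. Otherwise $v_j\in X$, and each takes a point from the hub just above it. The point taken is a non-center point of offset $0$. Such a point exists in the hubs strictly between rows $u_j$ and $v_j$, where all offsets are $0$. The one other hub that gives a point lies in a row of $X$, so its center is its right end and it can give its left end.

Every cluster now has at least $k$ points. Exactly $B$ points lie outside the site of their center, and each is linked to that center. The squared distances to the centers therefore sum to at most $BL^2+|X|h^2+5k^2N\le W$. Replacing centers by medoids cannot increase this sum.

**From a clustering to a cover.** Give each token the *price* $L^2$, each sink point the price $L^2/(k-1)\le L^2/2$, and each hub point the price $0$. The prices sum to $BL^2$. In a cluster with medoid $c$, a point $p$ *contributes* $\|p-c\|^2-\mathrm{price}(p)$. The *excess* of the cluster is the sum of these contributions.

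**Claim.** *Every cluster $C$ with $|C|\ge k$ has nonnegative excess. If its excess is less than $L$, then $C$ consists of either*

*(a) points of one hub, including the medoid, and at most one token, which is linked to the medoid; or*

*(b) a whole sink and one hub point linked to it.*

We apply the table according to where the medoid $c$ lies.

- *$c$ is a token.* It contributes $-L^2$. There are at least two other points, and each contributes at least $L^2$. So the excess is at least $L^2$.

- *$c$ is in a hub.* The points of that hub make nonnegative contributions. So does a token linked to $c$, and there is at most one such token. Any other point contributes at least $\min(2L+1,\ L^2/2)\ge L$. So the excess is nonnegative, and if it is less than $L$ then (a) holds.

- *$c$ is in a sink.* The points of that sink contribute at least $-L^2$ in total, and $C$ must contain a point outside the sink. An outside point contributes at least $L^2$ if it is linked to $c$, and at least $(L+1)^2$ otherwise. So the excess is nonnegative. If it is less than $L$, there is exactly one outside point and it is linked to $c$. Then $|C|\ge k$ gives (b).

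This proves the claim.

Now take a partition into clusters of size at least $k$ with total cost at most $W$. Its total excess is at most
$$bh^2+5k^2N<(b+1)h^2\le L,\tag{1}$$
so every cluster has type (a) or (b). At most two of the $k\ge3$ points of a hub go to sinks, so the hub has a cluster of type (a). This cluster contains at least $k-1$ of the hub's points, and it is unique because $2(k-1)>k$. Thus *each hub takes at most one token and gives at most one point to a sink.*

Let $X$ be the set of vertices $i$ for which $H_{i,0}$ takes $t_{i,1}$. Each such cluster has excess at least $h^2$, so (1) gives $|X|\le b$.

Finally, consider an edge $\{u_j,v_j\}$. Its $v_j-u_j$ sinks each receive a point, but only $v_j-u_j-1$ hubs of column $j$ lie strictly between rows $u_j$ and $v_j$. Hence $H_{w,j}$ gives a point for some $w\in\{u_j,v_j\}$. That point has offset $0$, so it is the left end of $H_{w,j}$. The left end is then not the medoid of the hub's cluster, so $H_{w,j}$ cannot take $t_{w,j}$. This token must go to $H_{w,j-1}$. If $j>1$, that hub cannot also take $t_{w,j-1}$, which must go to $H_{w,j-2}$. Continuing leftward, we find that $H_{w,0}$ takes $t_{w,1}$. So $w\in X$, and $X$ is a vertex cover. □

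## 4. CONCLUSION

We have shown directly from Vertex Cover that *sig-CDC* is NP-complete in the plane for each fixed $Sig\ge3$. The position of a medoid carries information along a row, while the size constraint carries information along a column. This removes the need for a planar source problem and a drawing.

Our proof concerns disjoint clusters with medoid representatives, which is the setting of [3, Theorem 3.1]. We have not treated the variants in [3] with mean representatives, variance constraints or overlapping clusters. It would be interesting to know whether the same crossing simplifies their proofs as well.
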